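# The Minimax Error of Forced Alignment Under Arbitrary Tempo

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately an audio signal can be aligned with its event sequence when the only restriction on the tempo is that each event lasts between 1 and $L$ frames. The events are i.i.d., the frames are drawn independently from known event-dependent distributions, and the timing is arbitrary but fixed in advance. The error is governed by the $\chi^2$-information $\rho$ between an event and one of its frames, and the $\chi^2$-information $\kappa$ between two frames of one event. We give an algorithm whose mean error is $O(1/(\rho\kappa))$ frames, however long the recording is. The constant depends only on $L$ and on a bound on the likelihood ratios, and the running time is nearly linear for a fixed event alphabet. We prove a matching lower bound on long recordings when single frames are weakly informative, all events are comparably informative, and $\rho\ln^2(1/\kappa)$ is small. For Gaussian frames with a fixed alphabet at low signal-to-noise ratio (SNR), the minimax error on long recordings is therefore of order $\mathrm{SNR}^{-3}$. In contrast, for $L=2$ and weakly informative frames, the Viterbi and posterior-median alignments of a hidden Markov model with i.i.d. durations have worst-case error proportional to the length of the recording.**

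***Index Terms*—Forced alignment, hidden Markov models (HMMs), minimax risk, score following, tempo.**

## I. Introduction

This paper concerns the best accuracy attainable in forced alignment. A recording is given together with the phonemes or notes that it contains, and the onset of each must be located. Speakers and performers change their pace freely, so we ask for a guarantee that holds for every timing.

Classical aligners describe the timing by an HMM [2], [3]. Keshet, Shalev-Shwartz, Singer, and Chazan [1] replaced the generative model by a learned combination of base functions. Their speech aligner draws on two kinds of acoustic evidence. One compares a frame with a phoneme, and the other compares a frame with a nearby frame. Further base functions favor typical durations and a steady speaking rate. Both kinds of acoustic evidence remain in use in recent systems [4], [5]. The analysis in [1] bounds the risk in terms of the hinge loss of a reference weight vector. It leaves open how small the risk can be, whether a steady rate is needed, and what the comparison between frames contributes.

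We answer these questions in a model with i.i.d. events and conditionally independent frames. A steady rate is not needed: at every positive SNR, the mean error can be bounded independently of the tempo and of the length of the recording. The bound is inversely proportional to the *product* of the information in the two kinds of evidence. Under the weak-signal conditions of Theorem 2, no alignment function improves on it by more than a constant factor on long recordings.

Earlier theory covers the risk of Viterbi segmentation when the hidden process really is Markov [6], and the estimation of an unknown shift of a template [7]. The closest work is that of Arias-Castro, Candès, Helgason, and Zeitouni [8], extended by Chatterjee and Zeitouni [9]. They consider the detection of a path of length $m$ and elevated mean $\mu$ in a planar array of independent Gaussian variables. For a random-walk path the threshold is $\mu\approx m^{-1/4}$. A worst-case path is detectable if $\mu\sqrt{\log m}\to\infty$ and undetectable if $\mu\log m\sqrt{\log\log m}\to0$.

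If the table of event-to-frame scores behaved like such an array, an arbitrary tempo would defeat every method on stretches of length polynomial in $1/\mu$. Alignment escapes this obstruction because the frames of one event are correlated. The correlation yields a noisy count of the elapsed events, and relative to this count *every* timing behaves like a random walk. To our knowledge, the minimax error of alignment in this setting has not been determined before. The exponent 3 also occurs in the sample complexity of multireference alignment [13], where it comes from third moments and concerns a different task.

Several ingredients are borrowed. Estimating the speaking rate from audio alone [11] and aligning from coarse to fine [12] are established practices. Summing scores over a strip, and bounding a likelihood ratio through the intersections of two paths, follow [8]. Our hard timings use the unpredictable walks of Häggström and Mossel [10], as [8] does. The main new steps are the analysis of strips steered by the signal itself and, in the lower bound, an exact separation of the two kinds of evidence.

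Section II defines the problem. Section III presents the algorithm and states the upper and lower bounds, and Section IV gives the running time. Section V treats Gaussian frames, Section VI treats HMM aligners, and Section VII concludes. The theorems are proved in the Appendix.

## II. The Alignment Problem

We follow the notation of [1]. The input is a sequence of frames $\bar{\mathbf x}=(\mathbf x_1,\ldots,\mathbf x_T)$ and a sequence of events $\bar e=(e_1,\ldots,e_K)$ from a finite set $E$. Event $k$ starts at frame $y_k$, with $y_1=1$ and $y_{K+1}=T+1$. Fix $L\ge2$. A timing $\bar y$ is *admissible* if $1\le y_{k+1}-y_k\le L$ for all $k$. We write $a(t)$ for the index of the event that contains frame $t$.

An acoustic model consists of a positive distribution $\pi$ on $E$ and a frame distribution $P_e$ for each $e\in E$. The model is known to the aligner. An admissible timing is fixed first. The events are then drawn i.i.d. from $\pi$. Given the events, the frames are drawn independently, with $\mathbf x_t\sim P_{e_{a(t)}}$.

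An alignment function $f$ maps $(\bar{\mathbf x},\bar e)$ to predicted start times $(f_1,\ldots,f_K)$. We use the costs that [1] uses for speech and for music, respectively:

$$\gamma_\epsilon(\bar y,f)=\frac1K\bigl|\{k:|f_k-y_k|>\epsilon\}\bigr|,\qquad \gamma_{\rm abs}(\bar y,f)=\frac1K\sum_{k=1}^K|f_k-y_k|.$$

Note that $\epsilon\gamma_\epsilon\le\gamma_{\rm abs}$. The minimax error is

$$\mathrm{risk}^\star(K)=\inf_f\ \max_{\bar y\text{ admissible}}\ \mathbb E\,\gamma_{\rm abs}(\bar y,f).$$

Let $P=\sum_e\pi(e)P_e$ be the marginal law of a frame. We represent the two kinds of evidence by the base functions

$$g(e,\mathbf x)=\frac{dP_e}{dP}(\mathbf x)-1,\qquad h(\mathbf x,\mathbf x')=\sum_e\pi(e)\,g(e,\mathbf x)\,g(e,\mathbf x').$$

Each has mean zero in either argument when the other is held fixed, with events averaged under $\pi$ and frames under $P$. An event and one of its frames have joint density $1+g$ with respect to $\pi\otimes P$. Two frames of one event have joint density $1+h$ with respect to $P\otimes P$. Define

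$$\rho=\mathbb E_{\pi\otimes P}\,g^2,\qquad \kappa=\mathbb E_{P\otimes P}\,h^2,\qquad \rho_*=\max_e\mathbb E_P\,g(e,\cdot)^2 .$$

We assume throughout that $\rho>0$. The kernel $h$ is positive semidefinite, with trace $\rho$ and rank less than $|E|$. Hence

$$\rho^2/|E|\le\kappa\le\rho^2. \tag{1}$$

## III. A Coarse-to-Fine Algorithm

The mean of $h(\mathbf x_t,\mathbf x_{t+1})$ is $\kappa$ if the two frames belong to the same event, and zero otherwise. Therefore the *blind count*

$$\tilde a(1)=1,\qquad \tilde a(t+1)=\tilde a(t)+1-h(\mathbf x_t,\mathbf x_{t+1})/\kappa \tag{2}$$

is an unbiased estimate of $a(t)$ under every timing. Its error $U(t)=\tilde a(t)-a(t)$ drifts by about $\sqrt{n/\kappa}$ over $n$ frames.

We correct the drift by summing $g$ over a strip of width $W$ that follows the blind count for $n$ frames. A strip containing the true alignment collects a signal of $\rho n$ against noise of order $\sqrt{\rho nW}$. The two requirements $W\gtrsim\sqrt{n/\kappa}$ and $n\gtrsim W/\rho$ become compatible at $W\approx1/(\rho\kappa)$.

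A single strip width would eventually lose the alignment, so we use a hierarchy of widths. Let $B$ satisfy $1+g\le B$. The value $B=1/\min_e\pi(e)$ always works. For a sufficiently large constant $A=A(L,B)$, set

$$W_0=\Bigl\lceil\frac{A^2}{\rho\kappa}\Bigr\rceil,\quad n_0=\Bigl\lceil\frac{AW_0}{\rho}\Bigr\rceil,\quad W_j=2^jW_0,\quad n_j=2^jn_0,\quad r_j=2j+1 .$$

A *window* of level $j$ consists of the frames $s,\ldots,s+n_j$, where $s$ is a positive multiple of $n_j$. Given a guess $\iota\in W_j\mathbb Z$ for $a(s)$, the center of the strip and its score are

$$m_t=\iota+\tilde a(t-L)-\tilde a(s),\qquad Z_j(s,\iota)=\sum_{t=s+L}^{s+n_j}\ \sum_{\substack{1\le k\le K\\ |k-m_t|\le2W_j}}g(e_k,\mathbf x_t). \tag{3}$$

The lag of $L$ frames makes $m_t$ depend only on the frames of events that precede event $a(t)$. Each level refines an estimate $z_j$ of the drift $U$, as shown in Fig. 1.

> INPUT: signal $\bar{\mathbf x}$; events $\bar e$
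>
> FOR $t=1,\ldots,T$
>
> 1. Compute $\tilde a(t)$ by (2).
> 2. Let $\tau_j=n_j\lfloor t/n_j\rfloor$. Call level $j$ *active* if $\tau_j>r_jn_j$. Set $z_j=0$ for every inactive level.
> 3. For each active level $j$, from the largest down to 0:
>    - For $s=\tau_j-n_j,\ \tau_j-2n_j,\ \ldots,\ \tau_j-r_jn_j$, let $\iota_s$ maximize $Z_j(s,\iota)$ over $\iota\in W_j\mathbb Z$ with $|\iota-\tilde a(s)+z_{j+1}|\le9W_j$.
>    - Set $z_j$ to the median of the $r_j$ numbers $\tilde a(s)-\iota_s$.
> 4. Set $\hat a(t)$ to an integer nearest to $\tilde a(t)-z_0$.
>
> OUTPUT: $f_k=1+|\{t:\hat a(t)<k\}|$ for $k=1,\ldots,K$

Fig. 1. Coarse-to-fine alignment.

The estimate $\hat a(t)$ uses no frame after $t$, so the algorithm also serves for score following.

### A. Analysis

Define

$$\Phi(K,\rho,\kappa)=\min\Bigl\{K,\ \sqrt{K/\kappa},\ \frac1{\rho\kappa}\Bigr\}.$$

The first theorem holds for every acoustic model with $\rho>0$.

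**Theorem 1:** There is a constant $C$, depending only on $L$ and $B$, such that for every $K$ and every admissible timing the algorithm in Fig. 1 satisfies

$$\max_t\mathbb E|\hat a(t)-a(t)|\le\frac C{\rho\kappa},\qquad \mathbb E\,\gamma_{\rm abs}(\bar y,f)\le\frac C{\rho\kappa}.$$

Moreover, $\mathrm{risk}^\star(K)\le C\,\Phi(K,\rho,\kappa)$.

The second theorem applies to all alignment functions, including randomized ones, with no limit on computation.

**Theorem 2:** There are absolute constants $c>0$ and $K_0$ with the following property. Assume that $|g|\le1/10$, that $\rho_*\ln^2(1/\kappa)\le c$, and that $K\ge K_0$. Let $\epsilon=c\,\Phi(K,\rho_*,\kappa)$. For every alignment function $f$ there is a timing with all durations in $\{1,2\}$ such that

$$\mathbb E\,\gamma_\epsilon(\bar y,f)\ge1/3 .$$

In particular, $\mathrm{risk}^\star(K)\ge\epsilon/3$. The same conclusion holds if each $P_e$ is replaced by a distribution within total variation distance $\rho_*^2\kappa/100$ of it.

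Thus, under the assumptions of Theorem 2,

$$\mathrm{risk}^\star(K)=\Theta\bigl(\Phi(K,\rho,\kappa)\bigr),$$

with constants depending only on $L$ and $\rho_*/\rho$. The minimax error stops growing at $K\approx1/(\rho^2\kappa)$.

Both parameters are needed. For example, let $\pi$ be uniform on $\{1,\ldots,d\}\times\{\pm1\}$, and let $P_{(i,\pm1)}$ have density $1\pm\mu x_i$ with respect to the uniform law on $\{\pm1\}^d$. Then $\rho=\rho_*=\mu^2$ and $\kappa=\mu^4/d$. When $\mu$ and $\mu\ln(d/\mu)$ are small, the minimax error on long recordings is of order $d/\mu^6$, although $\rho$ does not depend on $d$.

## IV. Efficient Evaluation of the Alignment Function

Assume that the values $g(e,\mathbf x_t)$ are available for all $e\in E$. Each step of (2) then takes $O(|E|)$ operations. So does each inner sum in (3), once we tabulate how often each symbol occurs in each prefix of $\bar e$.

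The estimate $z_j$ changes only when $t$ reaches a multiple of $n_j$. An update examines $r_j$ windows, with at most 19 guesses for each. Level $j$ therefore costs $O(|E|\,r_jT)$ operations over the whole recording. Only $O(\log T)$ levels ever become active, so the total is $O(|E|\,T\log^2T)$ arithmetic operations. For comparison, the dynamic program of [1] uses $O(KTL^2)$ operations.

## V. Gaussian Frames

Let $P_e=\mathcal N(\mu\mathbf m_e,I)$, where the vectors $\mathbf m_e$ are fixed and not all equal. We call $\mu^2$ the SNR.

**Corollary 1:** Fix $L$, $\pi$, and the vectors $\mathbf m_e$. For all sufficiently small $\mu>0$ and all $K\ge K_0$,

$$\mathrm{risk}^\star(K)=\Theta\Bigl(\min\bigl\{K,\ \sqrt K/\mathrm{SNR},\ \mathrm{SNR}^{-3}\bigr\}\Bigr).$$

*Proof:* On the ball $\|\mathbf x\|\le\mu^{-1/2}$, Taylor expansion gives

$$g(e,\mathbf x)=\mu\Bigl(\mathbf m_e-\sum_{e'}\pi(e')\mathbf m_{e'}\Bigr)\cdot\mathbf x+O\bigl(\mu^2(1+\|\mathbf x\|^2)\bigr).$$

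The complement of the ball has probability $\exp(-\Omega(1/\mu))$ under every $P_e$, and $|g|\le1/\min_e\pi(e)$ everywhere. Hence $\rho$ and $\rho_*$ are $\Theta(\mu^2)$, and $\kappa=\Theta(\mu^4)$ by (1). Theorem 1 gives the upper bound.

For the lower bound, condition each $P_e$ on the ball. The conditioned model obeys the same expansion, so its parameters have the same orders, and it has $|g|=O(\sqrt\mu)$. It is within total variation distance $\exp(-\Omega(1/\mu))$ of the Gaussian model. The last assertion of Theorem 2 therefore applies. ■

## VI. Comparison With HMM Alignment

Consider an HMM aligner that knows the true distributions $P_e$, models the durations as i.i.d., and conditions on the observed length $T$. Its Viterbi alignment is a timing of largest posterior probability. Its posterior-median alignment predicts a posterior median of each $y_k$, which is the Bayes rule for $\gamma_{\rm abs}$ under the HMM. A single change of tempo defeats both.

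**Theorem 3:** Let $L=2$ and $|g|\le1/10$, and let the HMM use any duration law that is positive on $\{1,2\}$. For even $K$, let $\bar y$ consist of $K/2$ events of duration 1 followed by $K/2$ events of duration 2. There is $c_\rho>0$, depending only on $\rho$, such that both alignments satisfy $\mathbb E\,\gamma_{\rm abs}(\bar y,f)\ge c_\rho K$ for all sufficiently large even $K$.

On the same recordings, the mean error of the algorithm in Fig. 1 remains bounded.

## VII. Conclusion

In the model studied here, alignment with bounded mean error requires no model of the tempo. Comparisons between frames count the events, and comparisons between frames and events correct the count. Under the stated weak-signal conditions, the resulting error $1/(\rho\kappa)$ is optimal up to a constant on long recordings.

The analysis assumes a known acoustic model, i.i.d. events, conditionally independent frames, and a timing that does not depend on the identities of the events. We have not optimized the constants or tested the algorithm on recorded audio. Theorem 3 does not cover the full feature set of [1]. Whether some choice of weights for those features attains the minimax rate remains open.

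## Appendix

### Proof of Theorem 1

In this proof $C$ and $c$ denote positive constants that depend only on $L$ and $B$. Let $\omega_k$ consist of $e_k$ and the frames of event $k$. The $\omega_k$ are independent. Let $\mathcal F_k$ be the $\sigma$-field generated by $\omega_1,\ldots,\omega_k$.

Since $0\le1+g\le B$ and $0\le1+h\le B$, we have $\rho,\kappa\le B$. For large $A$, therefore,

$$W_j\ge2L,\qquad n_j\ge50LW_j,\qquad \kappa W_j^2/n_j\ge2^j,\qquad W_0\le\frac{2A^2}{\rho\kappa}. \tag{4}$$

**Step 1: The drift.** Each increment $U(t+1)-U(t)$ has mean zero, variance at most $B/\kappa$, and absolute value at most $2B/\kappa$. Increments whose indices are congruent modulo $L+1$ depend on disjoint sets of the $\omega_k$, and are independent. Splitting into residue classes gives $\mathbb E\,U(t)^2\le Ct/\kappa$. Bernstein's maximal inequality, applied to each class, gives for $0<w\le n$

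$$\mathbb P\Bigl(\max_{s\le t\le\min(s+n,T)}|U(t)-U(s)|>w\Bigr)\le C\exp(-c\kappa w^2/n). \tag{5}$$

**Step 2: One strip.** Fix a level, write $W=W_j$ and $n=n_j$, and fix a window $s$ and a guess $\iota$. For $s+L\le t\le s+n$ and $1\le k\le K$, put

$$\chi_{t,k}=\mathbf 1\{|k-m_t|\le2W\}\,\mathbf 1\{|k-a(t)|\le20W\}.$$

Because $a(t-L)<a(t)$, this variable is $\mathcal F_{a(t)-1}$-measurable. Define

$$\Delta(s,\iota)=\sum_{t,k}\chi_{t,k}\,g(e_k,\mathbf x_t)-\rho\sum_t\chi_{t,a(t)} .$$

We claim that, with $C$ independent of $A$,

$$\mathbb E\,\Delta(s,\iota)^2\le C\rho nW. \tag{6}$$

We split the sum into three parts. Whenever we group the at most $L$ frames of one event into a single martingale difference, Cauchy–Schwarz costs a factor $L$.

*Terms with $k=a(t)$.* The terms $\chi_{t,a(t)}(g(e_{a(t)},\mathbf x_t)-\rho)$, grouped by event, are martingale differences. Their sum has second moment at most $LnB\rho$.

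*Terms with $k<a(t)$.* Their sum is $\sum_tY_t(\mathbf x_t)$, where

$$Y_t=\sum_{k<a(t)}\chi_{t,k}\,g(e_k,\cdot)\in L^2(P).$$

The function $Y_t$ is $\mathcal F_{a(t)-1}$-measurable and has $P$-mean zero. The frame $\mathbf x_t$ has law $P$ and is independent of $\mathcal F_{a(t)-1}$. The second moment of the sum is thus at most $L\sum_t\mathbb E\|Y_t\|^2$.

Now $Y_t$ is a sum over a random subinterval of a fixed interval of at most $20W$ indices. The vectors $g(e_k,\cdot)$ are independent and centered, with mean squared norm $\rho$. A sum over a subinterval is a difference of two partial sums, so Doob's inequality gives $\mathbb E\|Y_t\|^2\le16\cdot20W\rho$.

*Terms with $k>a(t)$.* Their sum is $\sum_kY'_k(e_k)$, where

$$Y'_k=\sum_{t:\,a(t)<k}\chi_{t,k}\,g(\cdot,\mathbf x_t)\in L^2(\pi).$$

The function $Y'_k$ is $\mathcal F_{k-1}$-measurable and has $\pi$-mean zero. The second moment of the sum therefore equals $\sum_k\mathbb E\|Y'_k\|^2$. The terms of $Y'_k$, grouped by event, are themselves martingale differences in $L^2(\pi)$. Hence $\mathbb E\|Y'_k\|^2\le L\rho\sum_{t:a(t)<k}\mathbb E\chi_{t,k}$, and the sum over $k$ is at most $20L\rho nW$. This proves (6).

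Call the window *good* if $|\Delta(s,\iota)|<\rho n/4$ for every $\iota\in W\mathbb Z$ with $|\iota-a(s)|\le17W$. This is a deterministic set of at most 35 guesses. By (6) and Chebyshev's inequality, a window is bad with probability at most $CW/(\rho n)\le C/A$. Fix $A$ so that this is at most $2^{-12}$.

Whether a window is good depends only on the $\omega_k$ with $a(s)-20W\le k\le a(s+n)+20W$. By (4), these ranges are disjoint for windows whose starts differ by at least $2n$.

**Step 3: One level.** Fix $t$, and let $R_j=[\tau_j-r_jn_j,\,t]\cap\{1,\ldots,T\}$. Then $R_j\subseteq R_{j+1}$. Say that level $j$ *succeeds* if

- any two values of $U$ on $R_j$ differ by at most $W_j/2$, and
- when the level is active, more than half of its $r_j$ windows are good.

If at least half of the windows are bad, then at least $r_j/4$ of the odd-numbered windows or at least $r_j/4$ of the even-numbered windows are bad. A union bound over subsets, together with (4) and (5), gives

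$$\mathbb P(\text{level }j\text{ fails})\le C\exp\Bigl(-\frac{c\,2^j}{j+1}\Bigr)+2^{r_j}\bigl(2^{-12}\bigr)^{r_j/4}\le C4^{-j}. \tag{7}$$

We claim that if every level from $j$ upward succeeds, then

$$|z_j-U(t')|\le4W_j\qquad\text{for all }t'\in R_j. \tag{8}$$

If level $j$ is inactive, then $1\in R_j$ and $z_j=0=U(1)$, so (8) holds. For active levels we use downward induction. Write $W=W_j$ and $n=n_j$, and take a good window $s$.

By (8) at level $j+1$, the number $\tilde a(s)-z_{j+1}$ is within $8W$ of $a(s)$. Thus every guess examined is within $17W$ of $a(s)$, and at least one is within $W$. For each frame $t'$ summed in (3),

$$m_{t'}-a(t')=\bigl(\iota-a(s)\bigr)+\bigl(U(t'-L)-U(s)\bigr)+\bigl(a(t'-L)-a(t')\bigr).$$

The last two terms total at most $W/2+L\le W$ in absolute value. The strip therefore lies within $20W$ of $a(t')$, so the second indicator in $\chi$ removes nothing.

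If $|\iota-a(s)|\le W$, the strip contains $a(t')$ at each of the $n-L+1\ge n/2$ frames, and $Z_j(s,\iota)>\rho n/4$. If $|\iota-a(s)|>3W$, it never contains $a(t')$, and $Z_j(s,\iota)<\rho n/4$. Hence $|\iota_s-a(s)|\le3W$, and $\tilde a(s)-\iota_s$ is within $4W$ of every value of $U$ on $R_j$. This holds for more than half of the windows, so it holds for the median. This proves (8).

**Step 4: The error.** The algorithm always has $|z_i-z_{i+1}|\le9W_i$. Thus (8) implies $|z_0-U(t)|\le13W_j$. By (7), only finitely many levels fail almost surely. Considering the highest level that fails, we obtain

$$\mathbb E|z_0-U(t)|\le13W_0+13\sum_{j\ge0}W_{j+1}\,C4^{-j}\le CW_0 .$$

Since $|\hat a(t)-a(t)|\le|z_0-U(t)|+1/2$, the first assertion follows.

Next, $y_k=1+|\{t:a(t)<k\}|$, and therefore

$$\sum_k|f_k-y_k|\le\sum_t\sum_k\bigl|\mathbf 1\{\hat a(t)<k\}-\mathbf 1\{a(t)<k\}\bigr|\le\sum_t|\hat a(t)-a(t)|.$$

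As $T\le LK$, the second assertion follows. Using the rounded blind count in place of $\hat a$ gives error $C\sqrt{K/\kappa}$ by Step 1. Predicting $f_k=k$ gives error at most $LK$. The best of these three rules gives the bound on $\mathrm{risk}^\star(K)$. ■

### Proof of Theorem 2

In this proof all constants are absolute. We use the following case of Kesten's inequality [14]. If $X_1,\ldots,X_m$ are i.i.d. integer-valued variables with $\max_z\mathbb P(X_1=z)\le p\le1/2$, then

$$\max_z\mathbb P(X_1+\cdots+X_m=z)\le Cp/\sqrt m. \tag{9}$$

Since $|g|\le1/10$, we have $|h|\le1/100$ and $\kappa\le10^{-4}$. Let $b=2^q$ and the positive even integer $M$ satisfy

$$8\le b\le\frac1{10\kappa},\qquad M\le\frac{c_1}{\rho_*^2}, \tag{10}$$

where $c_1\le1$ is fixed in Step 4. Put $\sigma=b\sqrt M$ and $\lambda=50\rho_*$. By taking the constant $c$ of the theorem small, we may assume that $\rho_*\le1/400$ and $64\lambda q^2\le1/16$.

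**Step 1: A random timing.** Divide the frames into *cells* of two frames. Cell $j$ contains $u_j\in\{1,2\}$ events: either one event of duration 2 or two events of duration 1. Group the cells into independent *blocks* of $b$ cells, each generated as follows.

Draw $F_0$ uniformly from $[0,1)$ and $\theta$ uniformly from $[0,1/2]$. For each dyadic interval $J\subset\{1,\ldots,b\}$ of length less than $b$, draw $\xi_J$ uniformly from $[0,1/(2q)]$. All these variables are independent. Set

$$F_j=F_{j-1}+\theta+\sum_{J\ni j}\xi_J,\qquad u_j=1+\lfloor F_j\rfloor-\lfloor F_{j-1}\rfloor .$$

The increments of $F$ lie in $[0,1]$, so $u_j\in\{1,2\}$. Let $\nu$ be the law of $(u_1,\ldots,u_b)$. Integrating over $\theta$ shows that the number of events in a block takes any given value with probability at most $2/b$.

The law $\nu$ is invariant under reversal of the block. Indeed, $u_j-1$ counts the integers between $F_{j-1}$ and $F_j$. The increments of $F$ have a reversal-invariant law, and $-F_b$ is uniform modulo 1 given the increments.

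**Step 2: Separating the two kinds of evidence.** Given its events, the pair of frames $\mathbf o$ in a cell with $u$ events has a density with respect to $P\otimes P$. Write this density as

$$1+G_u(\text{events};\mathbf o)+\mathbf 1\{u=1\}\,h(\mathbf o).$$

Explicitly, for $\mathbf o=(\mathbf x,\mathbf x')$,

$$G_2(e,e';\mathbf o)=g(e,\mathbf x)+g(e',\mathbf x')+g(e,\mathbf x)g(e',\mathbf x'),\qquad G_1(e;\mathbf o)=G_2(e,e;\mathbf o)-h(\mathbf o).$$

Each $G_u$ has mean zero over $\mathbf o$ for fixed events, and mean zero over the events for fixed $\mathbf o$. Also $|G_u|\le0.22$. The two linear terms and the remainder are orthogonal under $P\otimes P$, and $\sqrt\kappa\le\rho_*$. Hence, for all values of the events,

$$\mathbb E_{P\otimes P}\,G_u^2\le2\rho_*+4\rho_*^2\le3\rho_* .$$

Give the aligner two conditionally independent observations of cell $j$:

- a pair $\mathbf o_j$ with density $1+2G_{u_j}$, and
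- a pair $\mathbf v_j$ with density $1+2\cdot\mathbf 1\{u_j=1\}\,h$.

Choosing one of them by a fair coin reproduces the true frames of the cell. It therefore suffices to prove a lower bound for these observations. Given $u_j$, the law of $\mathbf v_j$ does not depend on the events. Once the events are averaged out, the law of $\mathbf o_j$ does not depend on $u_j$.

**Step 3: Two copies of the timing.** Consider $M$ consecutive blocks. Let $I_j$ be the interval of event indices in cell $j$, and let $|u|=\sum_ju_j$. Define

$$w(z)=\sum_{u:\,|u|=z}\mathbb P(u\mid\bar{\mathbf v})\prod_j\bigl(1+2G_{u_j}(e_{I_j};\mathbf o_j)\bigr).$$

This is a function of $e_1,\ldots,e_z$, of $\bar{\mathbf o}$, and of $\bar{\mathbf v}$. Let $\mathbb E_0$ refer to the law under which the events are i.i.d. from $\pi$, the $\mathbf o_j$ are i.i.d. from $P\otimes P$, the sequence $\bar{\mathbf v}$ has its true marginal law, and the three sequences are independent. Steps 3 and 4 prove

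$$\sum_z\mathbb E_0\,w(z)^2\le C/\sigma. \tag{11}$$

Draw $\bar{\mathbf v}$, and then draw $u$ and $u'$ independently from $\mathbb P(\cdot\mid\bar{\mathbf v})$. Let $I'_j$ be the intervals of $u'$. Integrating over $\bar{\mathbf o}$ gives

$$\sum_z\mathbb E_0\,w(z)^2=\mathbb E_{u,u'}\Bigl[\mathbf 1\{|u|=|u'|\}\ \mathbb E_{\bar e}\prod_j(1+H_j)\Bigr], \tag{12}$$

where

$$H_j=4\,\mathbb E_{\mathbf o\sim P\otimes P}\bigl[G_{u_j}(e_{I_j};\mathbf o)\,G_{u'_j}(e_{I'_j};\mathbf o)\bigr],\qquad |H_j|\le12\rho_* .$$

Call cell $j$ a *contact* if $I_j\cap I'_j\ne\emptyset$. Join two cells $i$ and $j$ if $I_i\cup I'_i$ meets $I_j\cup I'_j$. This graph has degree at most 4. Expand the product in (12) as a sum over sets of cells. The expectation of each term over $\bar e$ factors over the connected components of its set.

A component whose largest cell $j$ is not a contact has expectation zero. To see this, suppose without loss of generality that $I_j$ lies to the right of $I'_j$. The events in $I_j$ then occur in the component only through the factor $G_{u_j}$ of $H_j$, and averaging over them gives zero.

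At most $16^{m-1}$ connected sets of size $m$ contain a given cell, since each is traced by a walk of length $2(m-1)$ from that cell. Indexing each component by its largest cell, we obtain

$$\mathbb E_{\bar e}\prod_j(1+H_j)\le\Bigl(1+\sum_{m\ge1}16^{m-1}(12\rho_*)^m\Bigr)^{\#\text{contacts}}\le(1+24\rho_*)^{\#\text{contacts}}. \tag{13}$$

The pair $(u,u')$ is i.i.d. across blocks. We next show that within one block its law is at most $2\,\nu\otimes\nu$. Let $\ell_u$ be the density of the block's observations $\bar{\mathbf v}$ given $u$, with respect to $P^{\otimes2b}$. The density of $(u,u')$ with respect to $\nu\otimes\nu$ is

$$\int\frac{\ell_u\ell_{u'}}{\mathbb E_{u''\sim\nu}\,\ell_{u''}}\,dP^{\otimes2b}\le\max_{u''}\int\frac{\ell_u\ell_{u'}}{\ell_{u''}}\,dP^{\otimes2b},$$

by convexity of $1/x$. The last integral factors over cells. Each factor is one of

$$1,\qquad \mathbb E(1+2h)^2=1+4\kappa,\qquad \mathbb E\frac1{1+2h}=1+\mathbb E\frac{4h^2}{1+2h}\le1+5\kappa .$$

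By (10), the density is at most $(1+5\kappa)^b\le2$.

**Step 4: Counting contacts.** Let $D_m$ be the difference between the numbers of events of $u$ and $u'$ in the first $m$ blocks. Its increments are i.i.d. and take each value with probability at most $4/b$. By (9),

$$\max_z\mathbb P(D_m=z)\le\frac C{b\sqrt m}. \tag{14}$$

Consider one block entered with difference $z$. A contact at its $j$th cell implies the event $\mathcal C_j(z)=\{|z+F_j-F'_j|<2\}$. We first bound these events for independent $F$ and $F'$.

Let $j_1<\cdots<j_p$. For $i\ge2$, the interval $(j_{i-1},j_i]$ contains a dyadic interval $J$ with $|J|\ge(j_i-j_{i-1})/4$. The variable $\xi_J$ enters $F_{j_i}$ with coefficient $|J|$ and does not enter $F_{j_1},\ldots,F_{j_{i-1}}$. Integrating over these variables for $i=p,\ldots,2$ gives

$$\mathbb P\Bigl(\bigcap_i\mathcal C_{j_i}(z)\Bigr)\le\mathbb P\bigl(\mathcal C_{j_1}(z)\bigr)\prod_{i=2}^p\frac{32q}{j_i-j_{i-1}} .$$

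The same argument gives $\mathbb P(\mathcal C_j(z))\le32q/j$. Also $\sum_{j\le b}32q/j\le64q^2$, and $\sum_z\mathbb P(\mathcal C_j(z))\le4$.

Let $V=(1+\lambda)^{\#\text{contacts in the block}}-1$, and let $\varphi(z)$ be its mean under the actual law of $(u,u')$. Expand $V$ over nonempty sets of contacts and sum the resulting geometric series, whose ratio is at most $64\lambda q^2\le1/16$. Including the density factor 2 from Step 3, we get $\varphi(z)\le4\lambda\sum_j\mathbb P(\mathcal C_j(z))$. Hence

$$\max_z\varphi(z)\le1/4,\qquad \sum_z\varphi(z)\le16\lambda b .$$

Let $V_m$ be this variable for block $m$. Given the first $m\ge0$ blocks, the mean of $V_{m+1}$ is at most $1/4$. By (14), the conditional mean of $V_{m+i}$ is at most $C\lambda/\sqrt{i-1}$ for $i\ge2$. These bounds sum to at most $1/4+C\lambda\sqrt M$, which is at most $1/2$ if $c_1$ is small. Expanding the product and conditioning successively, as in Khas'minskii's lemma [15], gives

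$$\mathbb E\prod_{m\le M}(1+V_m)\le\sum_{p\ge0}2^{-p}=2. \tag{15}$$

Let $X_1$ and $X_2$ be the numbers of contacts in the first and last $M/2$ blocks. Since $(1+24\rho_*)^2\le1+\lambda$,

$$(1+24\rho_*)^{X_1+X_2}\le\tfrac12(1+\lambda)^{X_1}+\tfrac12(1+\lambda)^{X_2}.$$

The law of $(u,u')$ is invariant under reversal, and on the event $D_M=0$ reversal exchanges $X_1$ and $X_2$. Thus (12) and (13) give

$$\sum_z\mathbb E_0\,w(z)^2\le\mathbb E\bigl[(1+\lambda)^{X_1}\mathbf 1\{D_M=0\}\bigr].$$

Condition on the first $M/2$ blocks, apply (14) to the remaining blocks, and then apply (15). This proves (11).

**Step 5: The midpoint of a stretch is hidden.** Take a stretch of $2M$ blocks. Let $N$ be its number of events and $Y$ the number in its first half. Suppose that an observer sees $N$, the $N$ events, and all observations in the stretch. The observer may use independent randomness, and outputs a list $\mathcal L$ of at most $\ell$ integers.

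Since $\operatorname{Var}N\le\sigma^2$, there is a fixed set $\mathcal S$ of at most $21\sigma$ integers with $\mathbb P(N\notin\mathcal S)\le0.01$. On the event $\{Y=z,N=n\}$, the data have density $w(z)\,\tilde w(n-z)$ with respect to the law defining $\mathbb E_0$. Here $\tilde w$ is the function $w$ evaluated on the second half and on $e_{z+1},\ldots,e_n$. For fixed $z$ and $n$, the two factors are independent under this law. By Cauchy–Schwarz and (11),

$$\begin{aligned}\mathbb P(Y\in\mathcal L,\ N\in\mathcal S)&=\sum_{n\in\mathcal S}\sum_z\mathbb E_0\bigl[\mathbf 1\{z\in\mathcal L\}\,w(z)\,\tilde w(n-z)\bigr]\\&\le\sqrt{21\sigma\ell}\ \sum_z\mathbb E_0\,w(z)^2\le C\sqrt{\ell/\sigma}.\end{aligned}$$

Fix $\ell=c_2\sigma$, with $c_2$ so small that this is at most $0.01$. Then $\mathbb P(Y\in\mathcal L)\le0.02$. By Step 2, the same bound holds for an observer of the true frames.

The stretch has $4Mb\le1/(\rho_*^2\kappa)$ frames. The perturbation allowed in the theorem therefore changes its law by at most $0.01$ in total variation. With or without the perturbation,

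$$\mathbb P(Y\in\mathcal L)\le0.03. \tag{16}$$

**Step 6: From lists to the alignment cost.** Fix an even constant $M_0\ge(400/c_2)^2$. Let $b$ be the largest power of 2 not exceeding $\min\{1/(10\kappa),K/(20M_0)\}$. Let $M$ be the largest even integer not exceeding $\min\{c_1/\rho_*^2,K/(20b)\}$. For large $K_0$ and small $c$, condition (10) holds, $M\ge M_0$, and $\sigma=\Omega(\Phi(K,\rho_*,\kappa))$. It thus suffices to prove the theorem with $\epsilon=\ell/200$. Note that $\epsilon+2b\le\ell/100$.

Generate an infinite sequence of blocks and end the recording after $K$ events. The first $m_0=\lfloor K/(2b)\rfloor$ blocks always lie within the recording. For $M\le m\le m_0-M$, let $\mathcal L_m$ be the set of indices $k$ for which $f_k$ is within $\epsilon$ of a frame of block $m+1$. An event of that block can be aligned within tolerance only if its index belongs to $\mathcal L_m$.

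Each $k$ belongs to at most $\epsilon/b+2$ lists, and each block has at most $2b$ events. The blocks whose lists have more than $\ell$ elements therefore contain at most

$$2b\cdot\frac{K(\epsilon/b+2)}{\ell}\le0.02K$$

events in total. Replace these lists by the empty set.

Now fix $m$, and consider the stretch of blocks $m-M+1,\ldots,m+M$. Condition on the cell types, events, and frames of all other blocks, which are independent of the stretch. The input to $f$, including its length, is then a function of $N$ and of the events and frames in the stretch.

The events of block $m+1$ have indices of the form $k_0+Y+i$ with $1\le i\le2b$, where $k_0$ is the known number of events before the stretch. Apply (16) to each shifted list $\mathcal L_m-k_0-i$. The expected number of events of this block whose indices lie in $\mathcal L_m$ is at most $0.03\cdot2b$. The sum over $m$ is at most $0.03K$.

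The blocks under consideration contain at least $b(m_0-2M+1)\ge K/2-2Mb\ge0.4K$ events. Hence the mean of $\gamma_\epsilon$ under the random timing is at least $0.4-0.02-0.03>1/3$. Some timing attains at least this mean. ■

### Proof of Theorem 3

Here $T=3K/2$. There are $\binom K{K/2}\ge2^K/(K+1)$ admissible timings of this length, and the HMM gives them equal prior probability.

Call such a timing $\bar y'$ *$\beta$-close* if at most $\beta K$ of its first $K/2$ events have duration 2. For $\beta\le1/4$, the number of $\beta$-close timings is

$$\sum_{i\le\beta K}\binom{K/2}{i}^2\le2^{K\mathsf H(2\beta)},$$

where $\mathsf H$ is the binary entropy. The difference $y'_k-y_k$ changes by at most 1 from one event to the next. A timing that is not $\beta$-close therefore satisfies

$$y'_k-y_k>\beta K/2\qquad\text{whenever }|k-K/2-1|\le\beta K/2. \tag{17}$$

*Posterior median.* The likelihoods of any two timings differ by a factor of at most $(11/9)^T$. For $\beta=1/40$, the posterior mass of the $\beta$-close timings is thus at most

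$$(K+1)\,2^{-K}\,2^{K\mathsf H(1/20)}(11/9)^{3K/2}\le(K+1)\,2^{-K/4}.$$

For large $K$ the posterior medians satisfy (17), and their mean error is $\Omega(K)$.

*Viterbi alignment.* This alignment maximizes

$$S(\bar y')=\sum_t\ln\bigl(1+g(e_{a'(t)},\mathbf x_t)\bigr),$$

where $a'$ is the frame assignment of $\bar y'$. For $|v|\le0.1$ we have

$$v-0.6v^2\le\ln(1+v)\le v,\qquad (1+v)\ln(1+v)\le v+0.6v^2 .$$

A term with $a'(t)=a(t)$ therefore has mean at most $0.6\rho$, and every other term has mean in $[-0.6\rho,0]$. Each fixed timing thus has $\mathbb E\,S(\bar y')\le0.9\rho K$.

Next, assign events $2i-1,2i$ to frames $3i-2,3i-1,3i$ for each $i$, and give the middle frame to whichever event scores higher. Let $S^\circ$ be the resulting score. In all but $O(1)$ groups, none of the three frames truly belongs to either event.

For independent $e,e'\sim\pi$ and $\mathbf x\sim P$, the difference $g(e,\mathbf x)-g(e',\mathbf x)$ has second moment $2\rho$ and absolute value at most $0.2$. Its mean absolute value is therefore at least $10\rho$, and that of the corresponding difference of logarithms is at least $9\rho$. Since $\max\{v,v'\}=(v+v')/2+|v-v'|/2$, each of these groups has mean score at least $-1.8\rho+4.5\rho$. Hence

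$$\mathbb E\,S^\circ\ge1.35\rho K-O(1).$$

Changing one event together with its true frames alters at most four terms of any $S(\bar y')$. It therefore changes $S(\bar y')$, and also $S^\circ$, by at most $4\ln(11/9)<1$. By McDiarmid's inequality, $S^\circ>1.1\rho K$ with probability tending to 1, while each fixed timing exceeds this value with probability at most $\exp(-0.08\rho^2K)$.

Choose $\beta\in(0,1/4]$ with $\mathsf H(2\beta)\ln2<0.08\rho^2$. A union bound shows that, with probability tending to 1, no $\beta$-close timing is a maximizer. By (17), the Viterbi alignment then has mean error $\Omega(\beta^2K)$. ■
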